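\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\cut}{cut}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\gain}{\mathrm{gain}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Quantized Gaussian Likelihoods Have a Sharp Threshold for Logconcavity and Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

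\begin{abstract}
Convex quantization preserves the logconcavity of a likelihood in the location parameter and, under suitable conditions, in a scalar or diagonal scale parameter. How coarsely may one quantize when the correlations are unknown too? We give the exact answer for Gaussian data with covariance $\Sigma\succeq\sigma^2I$, digitized with step at most $\Delta$. There is a phase transition at $\Delta/\sigma=\Delta_*=2.79997\ldots$, at the same place in every dimension $n\ge2$. Up to this value, the likelihood of every data set is logconcave in the mean and the full covariance along explicit paths, and Monte Carlo EM maximizes it in polynomial time. Beyond it, the likelihood can have $2^{n-1}$ separated modes, no parametrization makes it logconcave, and maximizing it even approximately is NP-hard.
\end{abstract}

\begin{IEEEkeywords}
Likelihood, Quantization, Covariance estimation, EM algorithm, Computational phase transition.
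\end{IEEEkeywords}

\section{Introduction}

Covariance matrices are almost always estimated from digitized data. Antenna arrays place an analog-to-digital converter (ADC) on each channel, imaging detectors report the pixel or honeycomb cell of an event, and statistical agencies release binned records to protect privacy. Often a known amount of white noise, thermal or deliberately added, is present before quantization. The designer then chooses the ratio between the quantization step and this noise level, and needs to know for which ratios the exact likelihood remains usable.

Without unknown correlations, the theory is well developed. Pratt \cite{Pratt} and Burridge \cite{Burridge} proved logconcavity for grouped univariate data. Using Pr\'ekopa's theorem \cite{Prekopa}, del Aguila Pla, Boquet-Pujadas and Jald\'en \cite{Source} proved it for all convex quantizers and all logconcave noise, jointly in the location and a scalar scale, or a diagonal scale in the case of independent ADCs. They identified an obstacle to their method for general scale matrices and left that case open. For Gaussian data with known covariance, an identifiable mean can be learned efficiently from convex cells \cite{Fotakis,Kalavasis}, while nonconvex cells make the problem NP-hard \cite{Fotakis}. Unknown covariance is named as an open direction in \cite{Kalavasis}, because the log-likelihood need not be concave.

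In practice, one runs the expectation-maximization (EM) algorithm \cite{DLR,Cadez}. General linear rates for EM assume a bound on the missing information \cite{Kunstner} or a log-Sobolev inequality \cite{Caprio}. Some assumption is needed: Murray \cite{Murray} showed that a bivariate Gaussian likelihood can be bimodal when coordinates are missing, that is, when some bins are infinitely wide (see also \cite{Hosten}).

In this paper, we locate the boundary between the two behaviors. Logconcavity, unimodality and worst-case polynomial-time maximum likelihood (ML) estimation all hold up to the same ratio $\Delta_*$, and all fail beyond it (the last unless $\mathrm{NP}=\mathrm{RP}$). The constant does not depend on the dimension, although the cells of $n$ ADCs have diameter up to $\Delta\sqrt n$. We know of no earlier sharp threshold of this kind for quantized data.

The mechanism is that quantization bends the paths along which the likelihood is logconcave. They are matrix power means \cite{KuboAndo}, whose exponent falls from $1$ as the step grows. The normalizing determinant remains logconcave along them until the exponent reaches $0$.

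Several of our tools come from elsewhere. Geodesic convexity in covariance estimation is developed in \cite{Wiesel}, and we absorb the mean into a larger matrix as in \cite{Hosseini}. The use of a Poincar\'e inequality with constant $1/2$ follows the proof of the Gaussian B-theorem \cite{CFM}, which concerns sets symmetric about the mean. Quantization cells have no such symmetry. Moreover, the optimal Poincar\'e constant for a given diameter \cite{BakryQian} is too large to reach the threshold. We therefore prove a sharp inequality for quadratic functions, and extend it to correlated data through the Gaussian decomposition of \cite{BB}. Our hardness construction starts from the idea behind Murray's example.

Section~\ref{sec:cont} introduces the paths in the setting of continuous data. Section~\ref{sec:quant} states the threshold theorem. Section~\ref{sec:proofs} proves it, using a one-dimensional inequality established in the Appendix.

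\section{Logconcavity Along Paths for Continuous Data}\label{sec:cont}

We use the location-scale model $y=\Psi^{-1}(x+w)\in\R^n$ of \cite{Source}, with identity observation matrix, $w\sim\Nor(0,I)$, and a general positive-definite $\Psi$. Thus $y$ has the Gaussian pdf $f_\theta$ with $\theta=(\mu,\Sigma)=(\Psi^{-1}x,\Psi^{-2})$. Given a noise floor $\sigma>0$, the parameter set is
\[
\Par_\sigma=\{(\mu,\Sigma):\mu\in\R^n,\ \Sigma\succeq\sigma^2I\}.
\]
It describes an arbitrary Gaussian signal plus independent white noise of variance $\sigma^2$.

Write $\tilde y=(y,1)\in\R^{n+1}$. Completing the square, each positive-definite matrix $\Theta$ of size $n+1$ determines a parameter $\theta=(\mu,\Sigma)$ and a number $\tau>0$ such that
\begin{equation}\label{eq:lift}
\tilde y^\T\Theta\tilde y=(y-\mu)^\T\Sigma^{-1}(y-\mu)+\tau,\qquad
\det\Theta=\frac{\tau}{\det\Sigma},\qquad
\Theta^{-1}=\diag(\Sigma,0)+\frac{\tilde\mu\tilde\mu^\T}{\tau}.
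\end{equation}
We call $\Theta$ \emph{feasible} if $\theta\in\Par_\sigma$, i.e., if its upper-left $n\times n$ block is at most $\sigma^{-2}I$. The \emph{lift} of $\theta$ is the matrix with $\tau=1$. With $c_n=\sqrt e\,(2\pi)^{-n/2}$,
\begin{equation}\label{eq:minor}
c_n\sqrt{\det\Theta}\;e^{-\tilde y^\T\Theta\tilde y/2}=\sqrt{\tau e^{1-\tau}}\,f_\theta(y)\le f_\theta(y),
\end{equation}
with equality for lifts.

Let $\theta_0,\theta_1\in\Par_\sigma$, and diagonalize their lifts simultaneously as $\Theta_0=B^\T B$ and $\Theta_1=B^\T\diag(\lambda_j)B$. For $p,\alpha\in[0,1]$, their power mean is
\begin{equation}\label{eq:path}
\Theta_\alpha=B^\T\diag\big(\lambda_j(\alpha)\big)B,\qquad
\lambda_j(\alpha)=(1-\alpha+\alpha\lambda_j^p)^{1/p},
\end{equation}
where $\lambda_j(\alpha)=\lambda_j^\alpha$ if $p=0$. It does not depend on the choice of $B$. The parameters $\theta_\alpha$ determined by $\Theta_\alpha$ form the \emph{$p$-path} from $\theta_0$ to $\theta_1$. Since $\Theta_\alpha\preceq(1-\alpha)\Theta_0+\alpha\Theta_1$, this path stays in $\Par_\sigma$.

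The next statement is classical for $p=1$, and its case $p=0$ is in \cite{Hosseini}.

\begin{proposition}[Continuous Data Are Logconcave Along Every $p$-Path]\label{prop:cont}
For $y\in\R^n$ and $p,\alpha\in[0,1]$, we have $f_{\theta_\alpha}(y)\ge f_{\theta_1}(y)^\alpha f_{\theta_0}(y)^{1-\alpha}$.
\end{proposition}
\begin{proof}
Let dots denote derivatives in $\alpha$. The functions $\beta_j=\dot\lambda_j(\alpha)/\lambda_j(\alpha)$ satisfy $\dot\beta_j=-p\beta_j^2$. Put
\[
V_\alpha(y)=\tfrac12\tilde y^\T\Theta_\alpha\tilde y,\qquad
B_\alpha=\diag\big(\lambda_j(\alpha)^{1/2}\big)B,\qquad u=B_\alpha\tilde y,\qquad D=\diag(\beta_j).
\]
Then
\begin{equation}\label{eq:der}
\dot V_\alpha=\tfrac12u^\T Du,\qquad
\ddot V_\alpha=\tfrac{1-p}{2}\|Du\|^2,\qquad
\frac{d^2}{d\alpha^2}\log\det\Theta_\alpha=-p\sum_j\beta_j^2 .
\end{equation}
Hence the left side of \eqref{eq:minor} is logconcave in $\alpha$. It is at most $f_{\theta_\alpha}(y)$, with equality at both endpoints.
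\end{proof}

\section{A Sharp Threshold for Quantized Data}\label{sec:quant}

Observing the output $z$ of a quantizer $Q$ amounts to observing the cell $K=Q^{-1}(z)$. For one cell, and for $N$ independent observations, the likelihood and the average log-likelihood are
\[
\Lik(\theta;K)=\int_Kf_\theta(y)\,dy,\qquad \ell(\theta)=\frac1N\sum_{i=1}^N\log\Lik(\theta;K_i).
\]
A cell has \emph{step at most $\Delta$} if, up to its boundary, it is a Cartesian product of convex bodies, each of diameter at most $\Delta$. This includes the boxes produced by independent ADCs with bins no wider than $\Delta$, as well as the cells of convex vector quantizers applied to blocks of coordinates. Only the observed cells are restricted, and the quantizer may vary between samples.

We repeatedly use the identity
\begin{equation}\label{eq:second}
\frac{d^2}{d\alpha^2}\log\int_Ke^{-V_\alpha(y)}dy=\Var(\dot V_\alpha)-\E[\ddot V_\alpha],
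\end{equation}
valid for any smooth family $V_\alpha$ and bounded $K$. The moments refer to the pdf proportional to $e^{-V_\alpha}$ on $K$. Its first consequence is that the question left open in \cite{Source}, taken literally, has a negative answer at every resolution.

\begin{proposition}[Straight Lines Fail at Every Resolution]
Let $n\ge2$, let $K$ be a bounded box, and let $\psi>0$. There is an $x$ such that $\log\Lik$ is not concave in $(x,\Psi)$ near $(x,\psi I)$.
\end{proposition}
\begin{proof}
Take $x=-Re_1$, and let $\bar y$ be the conditional mean of $y$ on $K$ at $(x,\psi I)$. With $A=e_1e_2^\T+e_2e_1^\T$, consider the line $(x+\alpha A\bar y,\ \psi I+\alpha A)$. Its exponent is $V_\alpha=\frac12\|\psi y-x+\alpha A(y-\bar y)\|^2$. As $R\to\infty$, we have $\dot V_0=R(y_2-\bar y_2)+O(1)$ and $\ddot V_0=O(1)$ on $K$. Neither the determinant nor the conditional law of $y_2$ depends on $R$. By \eqref{eq:second}, the second derivative of $\log\Lik$ is $R^2\Var(y_2)+O(R)$, which is eventually positive.
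\end{proof}

Let $v(\Delta)$ be the variance of a standard normal variable conditioned on $[-\Delta/2,\Delta/2]$. It increases continuously from $0$ to $1$. We define $\Delta_*$ by
\[
v(\Delta_*)=\tfrac12,\qquad\text{so that}\qquad\Delta_*=2.79997\ldots
\]
A bin of width $\Delta$ centered at the mean retains the fraction $1-v(\Delta)$ of the observed information about that mean. Thus $\Delta_*$ is the width at which half of it is lost.

The EM update $\theta\mapsto\theta^+$ on $\Par_\sigma$ is as follows. Condition $f_\theta$ on each $K_i$ and form the equal mixture of these $N$ laws. Then $\mu^+$ is the mean of the mixture, and $\Sigma^+$ is its covariance with all eigenvalues below $\sigma^2$ raised to $\sigma^2$. Monte Carlo EM replaces each conditional law by an empirical sample from it. In computational statements, the input is a rational $\sigma$ and a list of $N$ boxes with rational endpoints.

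\begin{theorem}[Logconcavity and Tractability End at the Same Step]\label{th:main}
Suppose that $\Delta/\sigma\le\Delta_*$, and put $v=v(\Delta/\sigma)$. In every dimension, and for all cells of step at most $\Delta$, the following hold.
\begin{enumerate}
\item[a)] Along the $p$-path with $p=1-2v$ between any distinct $\theta_0,\theta_1\in\Par_\sigma$,
\[
\Lik(\theta_\alpha;K)>\Lik(\theta_1;K)^\alpha\,\Lik(\theta_0;K)^{1-\alpha},\qquad0<\alpha<1.
\]
For every data set, $\ell$ has path-connected superlevel sets in $\Par_\sigma$ and exactly one local maximizer $\theta^*$, which is global.
\item[b)] From every $\theta\in\Par_\sigma$, the EM update satisfies
\[
\ell(\theta^*)-\ell(\theta^+)\le2v\,\big(\ell(\theta^*)-\ell(\theta)\big).
\]
\item[c)] For boxes, Monte Carlo EM returns, with probability at least $2/3$, a parameter whose likelihood $e^{N\ell}$ is within a factor $1+\varepsilon$ of the maximum. Its running time is polynomial in the input length and $1/\varepsilon$.
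\end{enumerate}
Suppose instead that $\Delta/\sigma>\Delta_*$ is fixed. Then the following hold, even if one scalar ADC with bins no wider than $\Delta$ digitizes every coordinate of every sample.
\begin{enumerate}
\item[d)] For every $n\ge2$, there is a data set for which a superlevel set of $\ell$ in $\Par_\sigma$ splits into $2^{n-1}$ disjoint nonempty compact sets, each containing a local maximizer. In particular, no continuous reparametrization or family of paths makes the likelihood logconcave.
\item[e)] For every fixed $\varepsilon\in(0,1)$, it is NP-hard to find a parameter in $\Par_\sigma$ whose likelihood is within a factor $\exp(N^{1-\varepsilon})$ of the maximum.
\end{enumerate}
\end{theorem}

For example, when $\Delta=\sigma$, we have $2v<1/6$. Each EM iteration then divides the optimality gap by more than six, whatever the dimension, the data and the starting point.

\begin{remark}[Scope]
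The theorem assumes Gaussian noise, and a)--c) exclude clipped samples, whose cells are unbounded. Parts a)--c) do not assume that the data follow the model. Parts d) and e) concern worst-case data, from an ADC that depends on the instance and has one wide bin. They do not determine the threshold for exactly uniform ADCs, which is at least $\Delta_*$, or the complexity of learning from well-specified samples.
\end{remark}

\section{Mathematical Study of the Threshold}\label{sec:proofs}

\subsection{Up to the Threshold}

By rescaling, we take $\sigma=1$ in this subsection and write $v=v(\Delta)$. In view of \eqref{eq:der} and \eqref{eq:second}, we need to bound the conditional variance of a \emph{quadratic}, by which we mean a polynomial of degree at most two. We use two published results.

\begin{theorem}[Localization {\cite[Theorems 1 and 2]{FG}}]\label{th:loc}
Let $K\subset\R^n$ be compact and convex, and let $F_1,F_2$ be continuous on $K$. Consider the logconcave probability measures $\eta$ on $K$ with $\int F_1\,d\eta\ge0$, and assume that there is one. Among them, $\int F_2\,d\eta$ is maximized by a point mass or by a measure with log-affine density on a segment of $K$.
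\end{theorem}

\begin{theorem}[Brascamp--Lieb Inequality {\cite[Theorem 4.1]{BL}}]\label{th:BL}
Consider a pdf $e^{-U}$ on $\R^n$, where $U$ is $C^2$ and $\nabla^2U\succ0$. Every bounded $C^1$ function $F$ satisfies $\Var(F)\le\E[\nabla F^\T(\nabla^2U)^{-1}\nabla F]$.
\end{theorem}

\begin{lemma}[The Step Controls the Variance of Quadratics]\label{lem:var}
Let $K$ have step at most $\Delta$, let $\Sigma\succeq I$, and let $y$ follow $\Nor(\mu,\Sigma)$ conditioned on $K$. Then every quadratic $q$ satisfies
\[
\Var(q)\le v\,\E[\nabla q^\T\Sigma\nabla q].
\]
\end{lemma}
\begin{proof}
\emph{One factor, $\Sigma=I$.} Let $K$ have diameter at most $\Delta$, and suppose that $q$ violates the inequality. We may assume that $\E q=0$. With $C=\max_K|q|$, both functions
\[
F_\pm=\big(q^2-v\|\nabla q\|^2\pm Cq\big)\,e^{-\|y-\mu\|^2/2}
\]
have positive integral under the uniform law on $K$. Apply Theorem~\ref{th:loc} to $F_1=F_+-\epsilon$, with $\epsilon>0$ small, and $F_2=F_-$. This gives a point mass or a log-affine measure on a segment under which both $F_\pm$ have positive integral. Reweight that measure by $e^{-\|y-\mu\|^2/2}$, normalize it, and denote its moments by primes. Then
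\[
\E'[q^2]-v\,\E'\|\nabla q\|^2>C\,|\E'q|\ge(\E'q)^2,
\]
so $\Var'(q)>v\,\E'\|\nabla q\|^2$. This is impossible for a point mass. On a segment parametrized by arc length, the reweighted measure is a unit-variance normal law conditioned on an interval of length at most $\Delta$. This contradicts Lemma~\ref{lem:1d} in the Appendix.

\emph{Several factors, $\Sigma=I$.} The blocks of coordinates are independent. By the Efron--Stein inequality, $\Var(q)$ is at most the sum, over the blocks, of the expected variance in that block given the others. The restriction of $q$ to a block is a quadratic, so the first case bounds each term.

\emph{General $\Sigma$.} By continuity, assume that $G=\Sigma-I\succ0$. Realize $y$ as a marginal of the pair $(y,\phi)$ with pdf proportional to
\[
\mathbf 1_K(y)\exp\big(-\tfrac12\|y-\phi\|^2-\tfrac12(\phi-\mu)^\T G^{-1}(\phi-\mu)\big).
\]
Given $\phi$, the law of $y$ is $\Nor(\phi,I)$ conditioned on $K$, to which the previous case applies. Denote its moments by a subscript $\phi$. Linear test functions give $C_\phi=\Cov_\phi(y)\preceq vI$. The marginal pdf $e^{-U}$ of $\phi$ therefore satisfies
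\[
\nabla^2U=G^{-1}+I-C_\phi\succ0.
\]
Also, $\nabla_\phi\E_\phi q=g_\phi$, where $g_\phi=\Cov_\phi(y,q)$. By the law of total variance and Theorem~\ref{th:BL}, $\Var(q)$ is at most the expectation of
\begin{align*}
\Var_\phi(q)+g_\phi^\T(\nabla^2U)^{-1}g_\phi
&=\max_{b\in\R^n}\big\{\Var_\phi(q+b^\T y)-\|b\|^2-b^\T G^{-1}b\big\}\\
&\le\max_{b\in\R^n}\E_\phi\big[v\|\nabla q\|^2+2v\,b^\T\nabla q-b^\T G^{-1}b\big]\\
&\le\E_\phi\big[v\|\nabla q\|^2+v^2\,\nabla q^\T G\nabla q\big].
\end{align*}
The second line applies the previous case to $q+b^\T y$ and uses $v\le1$. Since $v^2\le v$, the claim follows.
\end{proof}

\begin{lemma}[Cell Integrals Are Logconcave Along Power Means]\label{lem:path}
Let $K$ have step at most $\Delta\le\Delta_*$, and take $p=1-2v$ in \eqref{eq:path}. Then $\alpha\mapsto\log\int_Ke^{-V_\alpha}$ is concave on $[0,1]$.
\end{lemma}
\begin{proof}
Let $A$ consist of the first $n$ columns of $B_\alpha$. Then $A^\T A=\Sigma_\alpha^{-1}$ and $\nabla_y\dot V_\alpha=A^\T Du$. In particular, $A\Sigma_\alpha A^\T$ is an orthogonal projection. Since $\Sigma_\alpha\succeq I$, Lemma~\ref{lem:var} and \eqref{eq:der} give
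\[
\Var(\dot V_\alpha)\le v\,\E\big[(Du)^\T A\Sigma_\alpha A^\T Du\big]\le v\,\E\|Du\|^2=\E[\ddot V_\alpha].
\]
Now use \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}.a]
We first note that $\Lik(\theta;K)$ can stay bounded away from zero only on a bounded set of parameters, even without a noise floor. Indeed, $\Lik\le\operatorname{diam}(K)/\sqrt{2\pi\|\Sigma\|}$, and for bounded $\Sigma$ the likelihood tends to zero as $\|\mu\|\to\infty$. Hence $\ell$ has compact superlevel sets in $\Par_\sigma$ and attains its maximum.

Let $\varphi(\alpha)=\log\big(c_n\sqrt{\det\Theta_\alpha}\int_Ke^{-V_\alpha}\big)$. By \eqref{eq:minor}, $\varphi(\alpha)\le\log\Lik(\theta_\alpha;K)\le0$, and the first inequality is an equality at $\alpha\in\{0,1\}$. By Lemma~\ref{lem:path} and \eqref{eq:der}, $\varphi$ is concave on $[0,1]$, and strictly so if $p>0$.

If $p=0$, then $\varphi$ is defined, real-analytic and nonpositive on all of $\R$. Were it affine on an interval, it would be affine on $\R$, hence constant. By \eqref{eq:minor}, both $\tau_\alpha$ and $\Lik(\theta_\alpha;K)$ would be bounded away from zero. By \eqref{eq:lift}, $\Theta_\alpha^{-1}$ would then be bounded for $\alpha\in\R$. This forces all $\lambda_j=1$, contrary to $\theta_0\ne\theta_1$.

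Thus $\varphi$ is strictly concave, and the stated inequality follows. The path is the same for all cells, so $\ell(\theta_\alpha)>\alpha\ell(\theta_1)+(1-\alpha)\ell(\theta_0)$. Superlevel sets therefore contain the path between any two of their points. Taking $\theta_1$ to be a global maximizer shows that no other point is a local maximizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}.b]
Take $\theta_0=\theta$ and $\theta_1=\theta^*$. Define
\[
Z=\frac1N\sum_i\E_\theta[\tilde y\tilde y^\T\mid y\in K_i],\qquad
M(\Theta)=\tfrac12\log\det\Theta-\tfrac12\tr(\Theta Z).
\]
Jensen's inequality and \eqref{eq:minor} show that, for any $\Theta'$ with parameter $\theta'$,
\begin{equation}\label{eq:jensen}
\ell(\theta')-\ell(\theta)\ge M(\Theta')-M(\Theta_0).
\end{equation}
Over feasible matrices, $M$ is maximized by the lift $\Theta^+$ of $\theta^+$. To see this, use \eqref{eq:lift} to optimize $\tau$ and $\mu$ first. Hadamard's inequality, in an eigenbasis of the mixture covariance, then reduces the choice of $\Sigma^{-1}$ to scalar problems.

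Write $\gap=\ell(\theta^*)-\ell(\theta)$, $\gain=M(\Theta^+)-M(\Theta_0)$, and $s_j=(BZB^\T)_{jj}\ge0$. Bound the concave functions of Lemma~\ref{lem:path} by their tangents at $\alpha=0$ and average over the cells. This gives
\begin{equation}\label{eq:gap}
\gap\le\frac12\sum_j\Big(\log\lambda_j-s_j\frac{\lambda_j^p-1}{p}\Big),
\end{equation}
where the quotient means $\log\lambda_j$ if $p=0$. On the other hand, $B^\T\diag(\lambda_j^t)B$ is the power mean \eqref{eq:path} with exponent $0$, so it is feasible for $t\in[0,1]$. Therefore
\begin{equation}\label{eq:gain}
\gain\ge\frac12\sum_j\big(t\log\lambda_j-s_j(\lambda_j^t-1)\big).
\end{equation}
The choice $t=p$ gives $\gain\ge p\cdot\gap$. By \eqref{eq:jensen}, the next gap is at most $(1-p)\,\gap=2v\cdot\gap$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}.c]
It suffices to treat $\Delta=\Delta_*$, so that $p=0$, and to reach $\gap\le2\epsilon$ in time polynomial in the input length and $1/\epsilon$, for $\epsilon\le1/2$. The statement then follows with $\epsilon$ of order $\varepsilon/N$.

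Let $R\ge2$ bound the norm of all points in the cells. Start from $(0,R^2I)$, whose gap is at most $G=n\log R+1$. Every exact or Monte Carlo update has $\|\mu\|\le R$ and $I\preceq\Sigma\preceq R^2I$. So does $\theta^*$, which is a fixed point of EM by uniqueness. The lifts of such parameters, and their inverses, have norm at most $3R^2$. Hence $|\log\lambda_j|\le\kappa=2\log(3R^2)$ at every iteration.

Suppose that $\gap\le G$. Since $\Theta_0/2$ is feasible,
\[
G\ge\gain\ge\tfrac14\sum_js_j-\tfrac{n+1}{2}\log2,
\]
so $\sum_js_j\le H=4G+2n+2$. Put $t=\epsilon/(\kappa^2H)$. Using $e^x\le1+x+x^2$ for $|x|\le1$ in \eqref{eq:gain}, and then \eqref{eq:gap}, we get
\[
\gain\ge t\cdot\gap-\tfrac12t^2\kappa^2H=t\,(\gap-\epsilon/2).
\]
Assume that each update maximizes $M$ to within $t\epsilon/4$. While $\gap\ge\epsilon$, the gap then falls by at least $t\epsilon/4$. Otherwise, it rises by at most that amount. It thus stays at most $G$, and it is at most $2\epsilon$ after $\lceil4G/(t\epsilon)\rceil$ iterations.

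It remains to implement such an update. Let $m_i,C_i$ be the conditional mean and covariance on $K_i$. At the lift of $(\mu,\Sigma)$, we have $2M=-\log\det\Sigma-S-1$, where
\[
S=\frac1N\sum_i\big[(m_i-\mu)^\T\Sigma^{-1}(m_i-\mu)+\tr(\Sigma^{-1}C_i)\big].
\]
Let $\hat S$ be the same expression with empirical means and covariances, accurate to $\eta\le1$ in Euclidean and nuclear norm, respectively. Since $\Sigma^{-1}\preceq I$, the Cauchy--Schwarz inequality gives
\[
|S-\hat S|\le2\eta\sqrt{\min(S,\hat S)}+2\eta.
\]
We have $S\le n$ at the exact update and $\hat S\le n$ at the empirical one. Comparing the two objectives at these two points shows that the empirical update loses at most $4\eta\sqrt n$ in $M$. An inverse-polynomial $\eta$ is therefore enough, and rounding the update to polynomially many bits has negligible effect.

Each conditional law has an explicit logconcave density on a rational box. It can be sampled to inverse-polynomial total variation error in polynomial time \cite{LV}. The boxes have diameter at most $\Delta_*\sqrt n$. By Hoeffding's inequality, polynomially many samples give accuracy $\eta$ for all cells and iterations with probability at least $2/3$.
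\end{proof}

\subsection{Beyond the Threshold}

Let $\varrho>\Delta_*$ be the permitted ratio of step to noise floor. Choose rationals $a\in(\Delta_*/2,2)$ and $\sigma\in(1/2,1)$ with $2a\le\varrho\sigma$. By rescaling, it suffices to work with this $\sigma$ and bins no wider than $2a$. Set $b=4$ and
\[
\Lambda(t)=\log\int_{-a}^ae^{-u^2/2-tu}du,\qquad
\omega(t)=2\Lambda(t)-\tfrac12t^2,\qquad
\Gamma(t)=\Lambda(b+t)+\Lambda(b-t).
\]
These functions are even, $\Lambda$ and $\Gamma$ are strictly convex, and $|\Lambda'|\le2$.

\begin{lemma}[A Wide Bin Generates Two Maxima]\label{lem:well}
There are $t_*,c>0$ such that $\omega(t)\le\omega(t_*)-c(|t|-t_*)^2$ for all $t\in\R$.
\end{lemma}
\begin{proof}
We have $\omega'(0)=0$ and $\omega''(0)=2v(2a)-1>0$. By Lemma~\ref{lem:1d}, $\Lambda''$ is strictly decreasing on $[0,\infty)$, so $\omega'$ is strictly concave there. Since $\omega'\to-\infty$, it has a unique positive zero $t_*$, and $\omega''(t_*)<0$. Thus $(\omega(t_*)-\omega(t))/(t-t_*)^2$ extends to a positive continuous function on $[0,\infty)$. Its limit at infinity is $1/2$, so it has a positive lower bound.
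\end{proof}

We now encode the side of each vertex in a graph cut by the choice between these maxima. For a sign vector $s$, let $\cut(s)$ count the edges whose endpoints have opposite signs. Put $\gamma=\Gamma(2t_*)-\Gamma(0)>0$ and $\sgn0=1$.

\begin{lemma}[One ADC Encodes Maximum Cut]\label{lem:cut}
Given a simple graph on $\{1,\dots,m\}$, one can construct in polynomial time an integer $R$, a scalar ADC with bins no wider than $2a$, and data from this ADC with coordinates $0,\dots,m$, as follows. Write $t_k=R(\Sigma^{-1})_{0k}+b$ for $1\le k\le m$. There is a constant $C'$ such that:
\begin{enumerate}
\item[i)] for each $s\in\{\pm1\}^m$, some $\theta_s\in\Par_\sigma$ has $t=t_*s$ and $N\ell(\theta_s)\ge C'+\gamma\cut(s)-\gamma/8$;
\item[ii)] every $\theta\in\Par_\sigma$ has $N\ell(\theta)\le C'+\gamma\cut(\sgn t)+\gamma/4$, and this bound can be lowered by $\gamma$ if some $t_k=0$.
\end{enumerate}
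\end{lemma}
\begin{proof}
\emph{The data.} Choose an integer $W=O(m^3)$ with
\begin{equation}\label{eq:W}
W\ge4m,\qquad\frac{72m^3}{cW}\le\frac\gamma8,\qquad\frac{cWt_*^2}{2}\ge\gamma.
\end{equation}
Put $W'=W-4(m-1)$ and $N=WR^2$, where the integer $R\ge8m$ is fixed below. We write $O_*(x)$ for a quantity bounded in norm by $x$ times a polynomial in $W$. This polynomial does not depend on $R$, $\theta$ or the graph.

The ADC has one wide bin $[b-a,b+a]\subset(2,6)$. Elsewhere, its bins have width $R^{-4}$ and are centered at multiples of $R^{-4}$, trimmed where they meet the wide bin. We specify each observed box by its center $c_i$. The indices $k,l$ range over $1,\dots,m$, and $\chi_{kl}$ is the edge indicator.
\begin{center}
\begin{tabular}{cll}
Type&Center&Number of copies\\\hline
1&$Re_0+b\sum_ke_k$&$W$\\
2&$Re_k+be_0$&$W'$ for each $k$\\
3&$\pm R(e_k+e_l)$ and $\pm R(e_k-e_l)+b\chi_{kl}e_0$&one of each, for each $k<l$\\
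4&$e_0-e_k$&$W'Rb$ for each $k$\\
5&$0$&the remainder, up to $N$
\end{tabular}
\end{center}
The first four types contain at most $8mWR\le N$ boxes. Summing over the table gives
\begin{equation}\label{eq:moments}
\sum_ic_ic_i^\T=NI+WR\,A,\qquad\sum_ic_i=WR\,d,\qquad A,d=O_*(1),\qquad A_{0k}=b.
\end{equation}
Indeed, the terms of order $R^2$ total $WR^2$ on each diagonal entry and cancel off the diagonal. In entry $(0,k)$, types 2 and 4 cancel, type 3 sums to zero, and type 1 contributes $WRb$.

\emph{The likelihood.} Write
\[
P=\Sigma^{-1}=I+T/R,\qquad P\mu=g/R,\qquad r=\|T\|_F+\|g\|.
\]
Then $t_k=T_{0k}+b$, and $P\preceq4I$ on $\Par_\sigma$. In the exponent $-\frac12y^\T Py+g^\T y/R$, replace every coordinate lying in a narrow bin by the center of that bin. This changes each log-likelihood by $O_*((1+r)R^{-3})$, and their sum by $O_*((1+r)/R)$.

Apart from a constant, box $i$ now contributes
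\[
\log f_\theta(c_i)+\log\int\exp\big(-\tfrac12u^\T Pu-u^\T(Pc_i-g/R)\big)\,du.
\]
Here, $u$ ranges over $[-a,a]$ in each wide coordinate and is zero elsewhere. The integral is absent if there is no wide coordinate. Up to $O_*(r/R)$, we have $u^\T Pu=\|u\|^2$, and the wide coordinates of $Pc_i-g/R$ equal $t_k$ for types 1 and 2, and $b\pm(t_k-t_l)$ for type 3. Only $O_*(1)$ boxes have wide coordinates. With \eqref{eq:moments}, we obtain on all of $\Par_\sigma$
\begin{align}
N\ell(\theta)={}&C+\tfrac N2\big(\log\det P-\tr(P-I)\big)-\tfrac W2g^\T P^{-1}g-\tfrac W2\tr(TA)+Wg^\T d\notag\\
&+(W+W')\sum_k\Lambda(t_k)+\sum_{k<l}\chi_{kl}\Gamma(t_k-t_l)+O_*\big((1+r)/R\big),\label{eq:global}
\end{align}
where $C$ does not depend on $\theta$.

\emph{The limiting objective.} Define
\[
\Xi(t)=W\sum_k\omega(t_k)+J(t),\qquad
J(t)=\sum_{k<l}\chi_{kl}\Gamma(t_k-t_l)-4(m-1)\sum_k\Lambda(t_k).
\]
For sign vectors $s$, we have $\Xi(t_*s)=\Xi_0+\gamma\cut(s)$, with $\Xi_0=O_*(1)$ independent of $s$. Every partial derivative of $J$ is at most $12m$ in absolute value. With $\xi_k=\big||t_k|-t_*\big|$, Lemma~\ref{lem:well} and \eqref{eq:W} give
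\begin{equation}\label{eq:round}
\Xi(t)-\Xi(t_*\sgn t)\le\sum_k(12m\xi_k-cW\xi_k^2)\le\frac\gamma8-\frac{cW}{2}\sum_k\xi_k^2.
\end{equation}
Set $C'=C+\frac W4\|A\|_F^2+\frac W2\|d\|^2+\Xi_0$. Define $\theta_s$ by $g=d$ and $T=-A+t_*\sum_ks_k(e_0e_k^\T+e_ke_0^\T)$. It has $t=t_*s$ and $r=O_*(1)$.

\emph{Large $r$.} On $(0,4]$, we have $\log x\le x-1-(x-1)^2/8$. Also, $P^{-1}\succeq I/4$. Thus \eqref{eq:global} implies
\[
N\ell(\theta)\le C'-Wr^2/32+O_*(1+r).
\]
Hence there is an $r_0$, polynomial in $W$ and independent of $R$, such that $N\ell\le C'-\gamma$ whenever $r>r_0$. This proves ii) in that range. Enlarge $r_0$ so that every $\theta_s$ has $r\le r_0$.

\emph{Small $r$.} For $r\le r_0$ and $R\ge2r_0$, expand $\log\det P$ to second order and use $P^{-1}=I+O_*(1/R)$. Completing the squares in \eqref{eq:global} gives
\begin{equation}\label{eq:local}
N\ell(\theta)=C'+\Xi(t)-\Xi_0-\tfrac W4\|T+A\|_\circ^2-\tfrac W2\|g-d\|^2+O_*(1/R).
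\end{equation}
Here, $\|\cdot\|_\circ$ is the Frobenius norm without the entries $(0,k)$ and $(k,0)$ for $k\ge1$. Those entries of $T+A$ equal $t_k$, and they supply the terms $-Wt_k^2/2$ in $\Xi$.

Finally, choose $R$ polynomial in $W$ and so large that the error in \eqref{eq:local} is at most $\gamma/8$ and $1+r_0/R\le\sigma^{-2}$. Then every $\theta_s$ belongs to $\Par_\sigma$, and \eqref{eq:local} gives i). Combining \eqref{eq:local} with \eqref{eq:round} gives ii), since $t_k=0$ implies $cW\xi_k^2/2\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}.d and e]
For d), apply Lemma~\ref{lem:cut} to the graph with $m=n-1$ vertices and no edges. The set $\{\theta\in\Par_\sigma:N\ell(\theta)\ge C'-\gamma/2\}$ is compact, because the cells are bounded. It contains every $\theta_s$ and no point with a vanishing $t_k$. The sign pattern of $t$ thus splits it into $2^m$ disjoint nonempty compact sets. A maximizer of $\ell$ on any one of them is a local maximizer on $\Par_\sigma$. Logconcavity along any family of continuous paths would make this superlevel set connected.

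For e), take an arbitrary simple graph. If $N\ell(\theta)$ is within $\gamma/2$ of its maximum, i) and ii) give
\[
\cut(\sgn t)\ge\max_s\cut(s)-7/8.
\]
Hence $\sgn t$ is a maximum cut, and finding one is NP-hard \cite{GJS}. Now repeat every observation $j=\lceil(2N/\gamma)^{1/\varepsilon}\rceil$ times. This multiplies the total log-likelihood by $j$ and keeps the input size polynomial. Since $(jN)^{1-\varepsilon}\le j\gamma/2$, the approximation in e) for the repeated data yields a maximum cut.
\end{proof}

\appendix[Quadratics on an Interval]

The next lemma supplies the constant in Lemma~\ref{lem:var}. It says that, among quadratics and among all positions of a bin, the worst case is a linear function on a centered bin.

\begin{lemma}[Centered Bins and Linear Functions Are Extremal]\label{lem:1d}
Let $a>0$, $h\in\R$ and $v=v(2a)$. Let $Y$ have pdf proportional to $e^{-y^2/2+hy}$ on $[-a,a]$. Then $\Var(Y)$ is strictly decreasing in $|h|$, and every quadratic $q$ satisfies
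\[
\Var\big(q(Y)\big)\le v\,\E[q'(Y)^2].
\]
\end{lemma}
\begin{proof}
Let $Y'$ be an independent copy of $Y$, and put $S=(Y+Y')/2$ and $D=(Y-Y')/2$. The pair $(S,D)$ has pdf proportional to $e^{-s^2-u^2+2hs}$ on $\{|s|+|u|\le a\}$.

We have $\Var(Y)=2\E[D^2]$. The conditional mean of $D^2$ given $|S|=s$ is strictly decreasing in $s$ and does not depend on $h$. The pdf of $|S|$ depends on $h$ only through normalization and the factor $\cosh(2hs)$. For $|h'|>|h|$, the ratio $\cosh(2h's)/\cosh(2hs)$ is strictly increasing in $s>0$. This proves the first claim.

\emph{Reduction to an integral.} By homogeneity and continuity in $q$, we may assume that $q'(y)=y-r$. Then $q(Y)-q(Y')=2D(S-r)$, so
\[
\Var\big(q(Y)\big)=2\E[D^2(S-r)^2],\qquad\E[q'(Y)^2]=\E[(S-r)^2]+\E[D^2].
\]
On $[-a,a]$, define $F(s)=(s-r)^2e^{2hs}$ and the even functions
\[
k(s)=e^{-s^2}\int_0^{a-|s|}\Big(1-\frac{2u^2}{v}\Big)e^{-u^2}du,\qquad
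j(s)=e^{-s^2}\int_0^{a-|s|}u^2e^{-u^2}du.
\]
The second claim is equivalent to
\begin{equation}\label{eq:goal}
\int_{-a}^ak(s)F(s)\,ds+\int_{-a}^aj(s)e^{2hs}ds\ge0.
\end{equation}

\emph{Removing $h$ and $r$.} For $h=0$, we have $2\E[D^2]=v$, which means that $\int_0^ak=0$. The integral defining $k$, as a function of its upper limit, starts at zero, increases, and then decreases. Hence $k$ changes sign once on $[0,a)$, from negative to positive. It follows that $\int_s^ak\ge0$ for $s\in[0,a]$. The even function
\[
H(s)=\int_{|s|}^a(u-|s|)k(u)\,du
\]
is therefore nonnegative. It is $C^2$, with $H''=k$ and $H(\pm a)=H'(\pm a)=0$. Moreover,
\[
F''(s)=\big[(2h(s-r)+2)^2-2\big]e^{2hs}\ge-2e^{2hs}.
\]
Two integrations by parts give $\int kF=\int HF''\ge-2\int He^{2hs}$. Thus \eqref{eq:goal} follows if $2H\le j$ pointwise.

\emph{The pointwise bound.} Fix $s\in[0,a]$ and put $t=a-s$. Since $v\le1$ and $(1-2u^2)e^{-u^2}=(ue^{-u^2})'$, we have, for $0\le x\le t$,
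\[
k(s+x)\le e^{-(s+x)^2}(t-x)e^{-(t-x)^2}\le e^{-s^2}(t-x)e^{-x^2-(t-x)^2}.
\]
It therefore suffices to prove that
\begin{equation}\label{eq:beta}
2\int_0^tx(t-x)e^{-x^2-(t-x)^2}dx\le\int_0^tu^2e^{-u^2}du.
\end{equation}
Let $X$ and $U$ have pdfs $6x(1-x)$ and $3u^2$ on $[0,1]$. Put $Z_1=X^2+(1-X)^2$ and $Z_2=U^2$. The two sides of \eqref{eq:beta} are $\frac{t^3}{3}\E[e^{-t^2Z_1}]$ and $\frac{t^3}{3}\E[e^{-t^2Z_2}]$. Both variables have mean $3/5$, and their pdfs on $(0,1)$ are
\[
\pi_1(z)=\frac{3(1-z)}{\sqrt{2z-1}}\,\mathbf 1_{\{z>1/2\}},\qquad\pi_2(z)=\tfrac32\sqrt z.
\]
On $(1/2,1)$, $\pi_1$ decreases from infinity to zero while $\pi_2$ increases. So $\pi_2-\pi_1$ has the sign pattern $+,-,+$, with changes at $1/2$ and at some $z_1\in(1/2,1)$.

Let $\lambda$ be the affine function that agrees with $e^{-t^2z}$ at these two points. By convexity, $(e^{-t^2z}-\lambda(z))(\pi_2(z)-\pi_1(z))\ge0$. Equality of the masses and of the means gives $\int\lambda\,(\pi_2-\pi_1)=0$. Integrating proves \eqref{eq:beta}.
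\end{proof}

\begin{remark}[The Exponent Is Optimal at Every Step]
No exponent $p\in(1-2v(\Delta/\sigma),1]$ can be used in Theorem~\ref{th:main}.a. Take $\sigma=1$, $K=[R,R+\Delta]\times[-\Delta/2,\Delta/2]$, and $\theta_0=(0,s^2I)$ with $s>1$. For small $\epsilon$, there is a zero-mean $p$-path in $\Par_1$ with $\dot V_0=\epsilon y_1y_2/s^2$ and $\tau_\alpha\equiv1$. By \eqref{eq:der} and \eqref{eq:second}, the second derivative of $\log\Lik$ at $\alpha=0$ is
\[
\epsilon^2\Big[\Big(v(\Delta/s)-\frac{1-p}{2}\Big)\frac{\E[y_1^2]}{s^2}+O(1)\Big]
\]
as $R\to\infty$. This is positive for $s$ close to $1$ and $R$ large.
\end{remark}

\end{document}
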